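# A Short Proof of the Non-Causal Coding Theorem for Quantum Action-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the transmission of classical messages over a finite-dimensional memoryless quantum action-dependent channel, with non-causal channel side information (CSI) at the encoder. Korenberg and Pereg showed that the rate $\max[I(VU;B)-I(V;S|U)]$ is achievable and that its regularization is the capacity. We give a short, self-contained proof of this theorem. It rests on one operation, borrowed from Li's hypothesis test: each eigenvector of a state is cut in two at a likelihood-ratio threshold. The parts above the threshold span nested subspaces, which give a projective decoder. The parts below the threshold have a bounded second moment, which gives the encoder. Besides linear algebra and the weak law of large numbers, the direct part uses only Uhlmann's theorem and standard properties of the trace distance.

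## I. Introduction

A transmitter that knows the random parameter of a channel in advance can adapt its signal to that parameter. Gel'fand and Pinsker [1] found the resulting capacity, and Weissman [2] extended their result to parameters that the transmitter influences through an action. In the quantum setting, side information takes the form of entanglement with the channel environment [3], [4].

Korenberg and Pereg [5] introduced the quantum action-dependent channel and characterized its capacity with non-causal CSI. Their direct part follows the method of Anshu, Hayashi and Warsi [4]. It uses two pinching maps, two sandwiched Rényi estimates, operator monotonicity, and a square-root measurement analyzed through the Hayashi–Nagaoka inequality. It then counts the distinct eigenvalues of tensor powers and takes a limit in the Rényi order.

In this paper, we prove the same theorem with none of these tools. We also use no typical subspaces and cite no packing, covering or coding theorem. We keep the random codebook and the Uhlmann encoder of [4], [5], and change the decoder and the error analysis.

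1. **Decoding.** Bob uses the differences $D_m=\Pi_m-\Pi_{m-1}$ of an increasing chain of projectors. The *identity* $\mathbb 1-D_m=(\mathbb 1-\Pi_m)+\Pi_{m-1}$ separates the two kinds of error, so no quantum union bound is needed. Since $\Pi_{m-1}$ is independent of the codewords of message $m$, the confusion term is a single trace against the average output.
2. **Encoding.** The eigenvector splitting that defines the projectors also truncates the environment states. Covering then reduces to the variance of a sample mean.

The outcome is a one-shot bound in terms of two classical random variables, whose means are $I(VU;B)$ and $I(V;S|U)$.

Sections II and III give the notation and the model. Section IV reviews earlier proofs and the origin of the ideas we use. Section V states the theorem, Section VI constructs a one-shot code, and Section VII deduces the theorem. Section VIII concludes. The two estimates behind the code are proved in Appendices A and B, and Appendix C bounds the alphabets.

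## II. Notation and Basic Definitions

### A. Quantum States and Channels

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. A state with a subscript omitted is the corresponding marginal. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Inverses are taken on the support.

We use Uhlmann's theorem in the following standard form. For every pure state $\sigma_{SS_0}$ and every state $\tau_{SA}$, there is a channel $\mathcal E_{S_0\to A}$ such that

$$
\tfrac12\big\|(\mathrm{id}_S\otimes\mathcal E)(\sigma_{SS_0})-\tau_{SA}\big\|_1\le\|\sigma_S-\tau_S\|_1^{1/2}. \tag{1}
$$

Indeed, purify $\tau_{SA}$ with a sufficiently large system $K$. Uhlmann's theorem gives an isometry $S_0\to AK$ under which the two pure states have overlap $F=\|\sqrt{\sigma_S}\sqrt{\tau_S}\|_1$. Their trace distance is then $\sqrt{1-F^2}\le\sqrt{2(1-F)}$, and $2(1-F)\le\|\sigma_S-\tau_S\|_1$ by the Fuchs–van de Graaf inequality [6, Ch. 9]. Discarding $K$ gives (1).

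### B. Information Measures

Entropy and mutual information are denoted by $H$ and $I$, and $D(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega)$. For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\omega$, fix spectral decompositions

$$
\rho=\sum_i\lambda_i|e_i\rangle\langle e_i|,\qquad \omega=\sum_j\mu_j|f_j\rangle\langle f_j|,\qquad \lambda_i,\mu_j>0 .
$$

**1) Information density** [7]. Draw $(i,j)$ with probability $\lambda_i|\langle f_j|e_i\rangle|^2$, and set $Z(\rho\|\omega)=\log(\lambda_i/\mu_j)$. Its mean is $D(\rho\|\omega)$. For tensor products, taken with product eigenvectors, $Z$ is the sum of the independent variables of the factors.

**2) Splitting** [8]. To *split $\rho$ against $\omega$ at threshold $t\in\mathbb R$* is to write $|e_i\rangle=|e_i^+\rangle+|e_i^-\rangle$, where

$$
|e_i^+\rangle=\sum_{j:\ \mu_j<2^{-t}\lambda_i}|f_j\rangle\langle f_j|e_i\rangle,\qquad
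|e_i^-\rangle=\sum_{j:\ \mu_j\ge 2^{-t}\lambda_i}|f_j\rangle\langle f_j|e_i\rangle. \tag{2}
$$

Directly from the definitions,

$$
\sum_i\lambda_i\|e_i^+\|^2=\Pr\big(Z(\rho\|\omega)>t\big),\qquad
\sum_i\lambda_i\|e_i^-\|^2=\Pr\big(Z(\rho\|\omega)\le t\big). \tag{3}
$$

## III. Action-Dependent Coding

The model $\mathcal N\circ T$ of [5] consists of an isometry $T_{G\to SS_0}$ and a channel $\mathcal N_{SA\to B}$, both used without memory. Alice prepares the action $G$, receives the CSI $S_0$, and supplies the input $A$. She has no access to the environment $S$. Bob receives $B$.

**Definition 1 (Code).** An $(M,n)$ code with non-causal CSI assigns to each message $m\in\{1,\dots,M\}$ a pure action state on $G^n$ and an encoding channel $\mathcal E^{(m)}_{S_0^n\to A^n}$. It also specifies a POVM $\{D_m\}$ on $B^n$.

To send $m$, Alice feeds the action state to $T^{\otimes n}$ and applies $\mathcal E^{(m)}$ to $S_0^n$. The channel $\mathcal N^{\otimes n}$ then maps $S^nA^n$ to a state $\rho^{(m)}_{B^n}$. The average error probability is

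$$
\bar p_e=\frac1M\sum_m\operatorname{Tr}\big[(\mathbb 1-D_m)\rho^{(m)}_{B^n}\big].
$$

**Definition 2 (Capacity).** A rate $R$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some $(\lceil2^{n(R-\delta)}\rceil,n)$ code has $\bar p_e\le\varepsilon$. The supremum of these rates is denoted by $C_{\text{n-c}}(\mathcal N\circ T)$.

## IV. Related Work

### A. Without Environment Dependence

When $S$ is trivial, the problem is that of the Holevo–Schumacher–Westmoreland theorem [6]. One-shot proofs commonly use the Hayashi–Nagaoka inequality [9]. Cheng [10] gave a shorter derivation from a trace inequality for the pretty-good measurement, which reduces coding to binary hypothesis testing.

Our decoder draws on two sources. The splitting (2) and the ordered Gram–Schmidt argument in Appendix B are due to Li [8, Sec. 3.2], who used them to test one state against another. Building a projective decoder one message at a time, in the manner of Feinstein's classical construction, goes back to Winter [11, Remark 11]; see also Farkas [12]. Both work with typical subspaces. Li's test has also been used for coding together with a square-root measurement [13]. Here we apply Li's argument to all earlier codewords at once, so that it yields the decoder directly.

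### B. With Environment Dependence

Anshu et al. [4] treated a fixed state $\sigma_{SS_0}$, and [5] added the action. Both need a covering estimate, which says that the average over a random subcodebook is close to the true environment state.

Such estimates are available through the operator Chernoff bound and typical projectors [6], complex interpolation [14], and pinching [15]. Wilde [16] recently connected the related problem of convex splitting to binary testing. Combining a covering theorem with [10] and Uhlmann's theorem would shorten the proof in [5], but it would import separate machinery for each of the two estimates.

Truncation followed by a variance bound is the classical method for channel resolvability [17], and it is used after pinching in [15]. We observe that the splitting (2) already provides a suitable truncation, with no need to make the states commute.

## V. Main Result

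An *admissible ensemble* consists of a distribution $p_{VU}$ on a finite set, pure action states $|\sigma_G^u\rangle$, and states $\rho_{SA}^{v,u}$ such that

$$
\sum_v p_{V|U}(v|u)\,\rho_S^{v,u}=\sigma_S^u,\qquad\text{where}\quad|\sigma^u_{SS_0}\rangle=T|\sigma_G^u\rangle. \tag{4}
$$

Letters of probability zero are ignored. Put $\rho_B^{v,u}=\mathcal N(\rho_{SA}^{v,u})$ and $\rho_B=\sum_{v,u}p_{VU}(v,u)\rho_B^{v,u}$. Define

$$
\mathsf R_{\text{n-c}}(\mathcal N\circ T)=\sup\big[I(VU;B)_\rho-I(V;S|U)_\rho\big], \tag{5}
$$

where the supremum is over admissible ensembles, and $V,U$ are classical registers. The supremum is attained (Appendix C), although the proof does not need this.

**Theorem 1** (Korenberg and Pereg [5, Theorem 2]). *For every finite-dimensional quantum action-dependent channel, the rate $\mathsf R_{\text{n-c}}(\mathcal N\circ T)$ is achievable with non-causal CSI. Moreover,*

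$$
C_{\text{n-c}}(\mathcal N\circ T)=\lim_{k\to\infty}\frac1k\,\mathsf R_{\text{n-c}}(\mathcal N^{\otimes k}\circ T^{\otimes k}). \tag{6}
$$

**Remark 1.** Constraint (4) is the one used in the analysis and the example of [5]. The constraint as printed there is stricter: it requires $\rho_S^{v,u}=\sigma_S^u$ for every $v$. Our direct part allows (4), and our converse produces an ensemble that meets the stricter condition. The theorem is therefore proved under both readings.

## VI. One-Shot Code Construction

Fix an admissible ensemble, integers $M,L\ge1$, and thresholds $s,t\in\mathbb R$. Draw $(V,U)\sim p_{VU}$, and then draw

$$
Z_B=Z\big(\rho_B^{V,U}\,\|\,\rho_B\big),\qquad Z_S=Z\big(\rho_S^{V,U}\,\|\,\sigma_S^U\big).
$$

The support conditions hold because, in each case, the second argument is an average that includes the first with positive weight. Averaging the relative entropies gives

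$$
\mathbb E Z_B=I(VU;B)_\rho,\qquad \mathbb E Z_S=I(V;S|U)_\rho. \tag{7}
$$

### A. Codebook

Independently for each message $m$, draw $u(m)\sim p_U$. Given $u(m)$, draw $v(m,1),\dots,v(m,L)$ i.i.d. from $p_{V|U}(\cdot|u(m))$. Define the target input and its output by

$$
\tau^m_{SA}=\frac1L\sum_{\ell=1}^L\rho_{SA}^{v(m,\ell),u(m)},\qquad \tau_B^m=\mathcal N(\tau_{SA}^m).
$$

### B. Encoder

To send $m$, Alice prepares the action $|\sigma_G^{u(m)}\rangle$. She then applies to $S_0$ the channel that (1) provides for the pair $\sigma_{SS_0}^{u(m)}$ and $\tau^m_{SA}$.

### C. Decoding

Split every codeword output $\rho_B^{v(m,\ell),u(m)}$ against $\rho_B$ at threshold $t$. Let $\Pi_m$ project onto the span of all the vectors $|e_i^+\rangle$ that arise from messages $1,\dots,m$, and let $\Pi_0=0$. These subspaces increase with $m$, so

$$
D_m=\Pi_m-\Pi_{m-1},\qquad m=1,\dots,M,
$$

are mutually orthogonal projectors. Bob performs this measurement. He assigns the leftover outcome $\mathbb 1-\Pi_M$ to an arbitrary message, which cannot increase the error.

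### D. Error Bound

**Proposition 2 (One-shot error probability).** *For every admissible ensemble and all $M,L,s,t$ as above, there is an $(M,1)$ code with*

$$
\bar p_e\le\Pr(Z_B\le t)+ML\,2^{-t}+\Big(2\sqrt{\Pr(Z_S>s)}+\sqrt{2^s/L}\Big)^{1/2}. \tag{8}
$$

*Proof.* By (1) and the monotonicity of the trace distance under $\mathcal N$, the error probability for message $m$ is at most

$$
\operatorname{Tr}\big[(\mathbb 1-D_m)\tau_B^m\big]+\big\|\tau_S^m-\sigma_S^{u(m)}\big\|_1^{1/2}.
$$

Take the expectation over the codebook. Lemma 4 (Appendix B) bounds the first term by $\Pr(Z_B\le t)+ML2^{-t}$. Lemma 3 (Appendix A) and the concavity of the square root bound the second by the last term of (8). Thus (8) holds on average over the codebook, and hence for some codebook. ∎

## VII. Proof of Theorem 1

### A. Achievability Proof

Fix an admissible ensemble, and abbreviate $I_B=I(VU;B)_\rho$ and $I_S=I(V;S|U)_\rho$. We may assume that $I_B>I_S$. Let $0<4\gamma<I_B-I_S$.

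The $n$-fold product ensemble is admissible for $\mathcal N^{\otimes n}\circ T^{\otimes n}$. Its information densities are sums of $n$ i.i.d. copies of $Z_B$ and of $Z_S$, respectively. Apply Proposition 2 to this ensemble with

$$
t=n(I_B-\gamma),\quad s=n(I_S+\gamma),\quad L=\big\lceil2^{n(I_S+2\gamma)}\big\rceil,\quad M=\big\lceil2^{n(I_B-I_S-4\gamma)}\big\rceil .
$$

Both probabilities in (8) tend to zero, by (7) and the weak law of large numbers. Furthermore, $ML2^{-t}\le4\cdot2^{-n\gamma}$ and $2^s/L\le2^{-n\gamma}$. Hence $\bar p_e\to0$. Since $\gamma$ can be arbitrarily small and the ensemble is arbitrary, $\mathsf R_{\text{n-c}}(\mathcal N\circ T)$ is achievable.

Now apply this conclusion to $\mathcal N^{\otimes k}\circ T^{\otimes k}$, ignoring fewer than $k$ leftover channel uses. We obtain

$$
C_{\text{n-c}}(\mathcal N\circ T)\ge\frac1k\,\mathsf R_{\text{n-c}}(\mathcal N^{\otimes k}\circ T^{\otimes k})\qquad\text{for every }k. \tag{9}
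$$

### B. Converse Proof

The converse is the standard one, as in [5]. Given an $(M,n)$ code with $\bar p_e\le\varepsilon$, let $U$ be the uniform message and let $V$ be constant. Take the action states of the code and the channel inputs that it produces.

This ensemble is admissible for $\mathcal N^{\otimes n}\circ T^{\otimes n}$, because the encoding channel does not act on $S^n$. It also has $I(V;S^n|U)=0$. Fano's inequality and the Holevo bound [6] give

$$
(1-\varepsilon)\log M-1\le I(U;B^n)\le\mathsf R_{\text{n-c}}(\mathcal N^{\otimes n}\circ T^{\otimes n}).
$$

If $R$ is achievable, this holds for all large $n$ with $\log M\ge n(R-\delta)$. Letting $\varepsilon,\delta\to0$ yields

$$
C_{\text{n-c}}(\mathcal N\circ T)\le\liminf_{n\to\infty}\frac1n\,\mathsf R_{\text{n-c}}(\mathcal N^{\otimes n}\circ T^{\otimes n}).
$$

Together with (9), this shows that the limit in (6) exists and equals the capacity. ∎

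## VIII. Summary and Discussion

One splitting of eigenvectors supplies both halves of the direct part: the vectors $|e_i^+\rangle$ define the decoder, and the vectors $|e_i^-\rangle$ carry the covering estimate. Bob never decodes the index $\ell$. The dependence among codewords that share an action therefore plays no role in the decoding analysis.

The bound (8) has no dimension factors. We do not claim that it recovers the Rényi error exponents of [5], which are not part of Theorem 1.

The causal achievable rate of [5, Theorem 3] follows as well. Let $V$ be constant, let $L=1$, and let $\rho^u_{SA}$ arise from a map $\mathcal F^u_{S_0\to A}$. Applying these maps letter by letter is causal and produces the target input exactly. Lemma 4 alone then shows that $I(U;B)$ is achievable. We make no claim about a regularized formula for the causal capacity.

## Appendix A. Subcodebook Average

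**Lemma 3.** *For every message $m$,*

$$
\mathbb E\big\|\tau_S^m-\sigma_S^{u(m)}\big\|_1\le2\sqrt{\Pr(Z_S>s)}+\sqrt{2^s/L}.
$$

*Proof.* Condition on $u(m)=u$, and write $\sigma=\sigma_S^u$. Split each state $\rho=\rho_S^{v,u}$ against $\sigma$ at threshold $s$. Then $\rho=\rho^++\rho^-$, where

$$
\rho^\pm=\sum_i\lambda_i|e_i^\pm\rangle\langle e_i| .
$$

These operators need not be Hermitian. By the triangle inequality, Cauchy–Schwarz and (3),

$$
\|\rho^+\|_1\le\sum_i\lambda_i\|e_i^+\|\le\sqrt{\Pr\big(Z(\rho\|\sigma)>s\big)}. \tag{10}
$$

The vectors $|e_i\rangle$ are orthonormal, and $|e_i^-\rangle$ lies in the spectral subspace where $\sigma\ge2^{-s}\lambda_i$. Hence

$$
\|\sigma^{-1/2}\rho^-\|_2^2=\sum_i\lambda_i^2\,\langle e_i^-|\sigma^{-1}|e_i^-\rangle\le\sum_i\lambda_i2^s=2^s. \tag{11}
$$

Let $\tau^\pm$ be the average of $\rho^\pm$ over the $L$ codewords of message $m$. By (4), $\mathbb E\tau_S^m=\sigma$, so

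$$
\tau_S^m-\sigma=(\tau^+-\mathbb E\tau^+)+(\tau^--\mathbb E\tau^-).
$$

By (10) and concavity, the first term has expected trace norm at most $2\sqrt{\Pr(Z_S>s\mid U=u)}$.

The second term, $X=\tau^--\mathbb E\tau^-$, has its range in $\operatorname{supp}\sigma$. Cauchy–Schwarz therefore gives

$$
\|X\|_1\le\|\sigma^{1/2}\|_2\,\|\sigma^{-1/2}X\|_2=\|\sigma^{-1/2}X\|_2 .
$$

Now $\sigma^{-1/2}X$ is a centered mean of $L$ i.i.d. vectors in Hilbert–Schmidt space. By (11), each has squared norm at most $2^s$ before centering. Thus $\mathbb E\|\sigma^{-1/2}X\|_2^2\le2^s/L$, and so $\mathbb E\|X\|_1\le\sqrt{2^s/L}$.

Add the two bounds and average over $u$, using concavity once more. ∎

## Appendix B. Projector Properties

**Lemma 4.** *For every message $m$,*

$$
\mathbb E\operatorname{Tr}\big[(\mathbb 1-D_m)\tau_B^m\big]\le\Pr(Z_B\le t)+(m-1)L\,2^{-t}.
$$

*Proof.* We bound the two terms of $\mathbb 1-D_m=(\mathbb 1-\Pi_m)+\Pi_{m-1}$.

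Let $\rho$ be one of the $L$ codeword outputs of message $m$. The operator $\mathbb 1-\Pi_m$ annihilates its vectors $|e_i^+\rangle$. By (3),

$$
\operatorname{Tr}[(\mathbb 1-\Pi_m)\rho]=\sum_i\lambda_i\big\|(\mathbb 1-\Pi_m)|e_i^-\rangle\big\|^2\le\Pr\big(Z(\rho\|\rho_B)\le t\big).
$$

Each pair $(v(m,\ell),u(m))$ has distribution $p_{VU}$. Averaging gives $\mathbb E\operatorname{Tr}[(\mathbb 1-\Pi_m)\tau_B^m]\le\Pr(Z_B\le t)$.

Next, $\Pi_{m-1}$ depends only on the earlier messages, and $\mathbb E\tau_B^m=\rho_B$. By independence,

$$
\mathbb E\operatorname{Tr}[\Pi_{m-1}\tau_B^m]=\mathbb E\operatorname{Tr}[\Pi_{m-1}\rho_B].
$$

List all the vectors $|e_i^+\rangle$ that define $\Pi_{m-1}$, with repetitions, as $\xi_1,\xi_2,\dots$. Order them so that the associated eigenvalues satisfy $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$. These are the eigenvalues of $(m-1)L$ states, so they sum to $(m-1)L$.

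By (2) and the ordering, $\xi_1,\dots,\xi_k$ all lie in the spectral subspace where $\rho_B<2^{-t}\lambda_{(k)}$. Apply the Gram–Schmidt process to the list. The unit vector produced at step $k$, if there is one, lies in that same subspace. It therefore contributes at most $2^{-t}\lambda_{(k)}$ to $\operatorname{Tr}[\Pi_{m-1}\rho_B]$. Summing over $k$ gives, for every codebook,

$$
\operatorname{Tr}[\Pi_{m-1}\rho_B]\le(m-1)L\,2^{-t}. \qquad ∎
$$

## Appendix C. Cardinality Bounds

This appendix only shows that the supremum in (5) is a maximum. Let $d=\dim\mathcal H_S\cdot\dim\mathcal H_A$. The objective in (5) equals

$$
H(\rho_B)+\sum_up_U(u)\Big[-H(\sigma_S^u)+\sum_vp_{V|U}(v|u)\big(H(\rho_S^{v,u})-H(\rho_B^{v,u})\big)\Big].
$$

For each $u$, vary $p_{V|U}(\cdot|u)$ while keeping $\sum_vp_{V|U}(v|u)\rho_{SA}^{v,u}$ fixed. This preserves (4) and $\rho_B$, and it is a linear program with $d^2$ real equality constraints, including normalization. An optimal vertex uses at most $d^2$ letters $v$, which we may relabel separately for each $u$.

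The same argument applies to $p_U$, with the average state $\rho_{SA}$ kept fixed. Thus $|\mathcal U|,|\mathcal V|\le d^2$ suffices, and the supremum is attained by compactness. The alphabet sizes quoted in [5] after the definition of the rate are a separate claim, which we neither use nor reprove.
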